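\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

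\begin{document}

\title[Nonunique optimal controls for the NSE and CBF equations]{Nonunique Optimal Controls and Singular Value Functions for the Navier--Stokes and Convective Brinkman--Forchheimer Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Navier--Stokes equations, convective Brinkman--Forchheimer equations, enstrophy minimization, symmetry breaking, Hamilton--Jacobi--Bellman equations, feedback synthesis}
\subjclass[2020]{Primary 76D55, 49L12; Secondary 49N35, 49L25, 76E05}

\begin{abstract}
This article concerns the minimization of enstrophy, control effort and terminal energy for
$$\partial_sZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\pi=u,\qquad \nabla\cdot Z=0,$$
on the torus of dimension $d\in\{2,3\}$, with controls in a ball of $L^2$. Here $\alpha,\beta\geq0$, so the Navier--Stokes equations are included. If $\beta=0$ or $r<3$, we prove that for every viscosity, horizon and control bound there is a smooth initial velocity with more than one optimal control. For $r\geq3$ the same holds at small viscosity. In these cases, provided that $d=2$, or that $d=3$, $\beta>0$ and $3<r<5$, the value function is not differentiable, the Hamilton--Jacobi--Bellman equation has no classical solution, and control laws that depend continuously on the initial state cannot come uniformly close to optimality. Conversely, let $d=2$, $\beta>0$, and either $r>3$, or $r=3$ and $4\beta\mu>1$. Then, on a short horizon that does not depend on the initial velocity, optimal controls are unique and the value function is a classical solution. Thus $r=3$ is the threshold for classical dynamic programming in two dimensions. In three dimensions we also show that the ratio of the best symmetric cost to the optimal cost can tend to infinity as $\mu\to0$.
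\end{abstract}

\maketitle

\section{Introduction}

The aim of dynamic programming is to solve a flow control problem for all initial states at once. One finds the value function from a Hamilton--Jacobi--Bellman (HJB) equation and reads the optimal feedback off its gradient. For the Navier--Stokes equations (NSE) and their damped variants, this theory has been written in the language of viscosity solutions, in the expectation that the gradient may fail to exist. We show that it does fail for the standard problem of enstrophy minimization. In two dimensions we also find how much damping is needed to prevent the failure on short horizons.

Let $\TT^d=(\mathbb R/\mathbb Z)^d$, $d\in\{2,3\}$. The controlled convective Brinkman--Forchheimer (CBF) equations are
\begin{equation}\label{CBF}
\left\{
\begin{aligned}
\partial_sZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\pi&=u&&\text{in }(t,T)\times\TT^d,\\
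\nabla\cdot Z=0,\qquad Z(t)&=z,
\end{aligned}
\right.
\end{equation}
with $\mu>0$, $\alpha,\beta\geq0$ and $r\geq1$. The NSE are the case $\alpha=\beta=0$. A term with $r=1$ can be added to $\alpha Z$, so we agree that either $\beta=0$ and $r=1$, or $\beta>0$ and $r>1$. Given $R\in(0,\infty)$, one minimizes
\begin{equation}\label{cost}
J=\frac12\int_t^T\big(\|\nabla Z\|_{L^2}^2+\|u\|_{L^2}^2\big)\dd s+\frac12\|Z(T)\|_{L^2}^2
\qquad\text{subject to}\qquad\|u(s)\|_{L^2}\leq R.
\end{equation}
The minimum is the value function $\V(t,z)$. Passing to the length scale $1/N$ by the Navier--Stokes scaling multiplies $\beta$ by $N^{r-3}$. This separates two regimes.
\begin{itemize}
\item \textbf{Subcritical case} $r<3$. The drag disappears at small scales, and flows of arbitrarily large Reynolds number occur on arbitrarily short time intervals.
\item \textbf{Supercritical case} $r>3$. The drag bounds the growth rate of perturbations, however large the flow is.
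\end{itemize}

\subsection{Optimal control problems for NSE and related models}
Abergel and Temam \cite{AT} proved existence and first-order necessary conditions for enstrophy minimization; see also Fursikov \cite{Fur}. Sritharan \cite{Sri} showed that the value function of the 2D NSE is a viscosity solution of the HJB equation. Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS} obtained uniqueness for a modified notion of solution. For stabilization problems, the value function is known to be smooth near the steady state \cite{BKP,BK}.

In finite dimensions it is classical that singularities of the value function correspond to multiple optimal controls \cite{CS}. For partial differential equations, the closest results known to us are those of Pighin \cite{Pig} and of Christof and Hafemeyer \cite{CH}. They obtain multiple minimizers for tracking functionals by a suitable choice of the target. The functional \eqref{cost} contains no target to choose. Symmetry breaking has been observed numerically in a different variational problem for the NSE, the instanton problem \cite{SGMG}.

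\subsubsection{Optimal control problems for CBF equations}
Mohan \cite{Moh} proved uniqueness of the optimal control for 2D CBF problems when the horizon is small in relation to the data. Gautam and Mohan developed the viscosity theory in \cite{GM1}. In \cite{GM2}, which is our starting point, they treat exactly the problem \eqref{CBF}--\eqref{cost}, with $\alpha,\beta>0$. They derive the maximum principle and express an optimal control through \emph{some} element of the superdifferential of $\V$. Their range is $r>1$ for $d=2$, and $3<r\leq5$, or $r=3$ with $2\beta\mu\geq1$, for $d=3$. These results do not decide whether the superdifferential ever has more than one element, or whether a continuous optimal feedback exists.

\begin{table}[ht]
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Case}&$d$&Drag&Conditions&Optimal control\\
\hline
\textbf{I}&$2,3$&$\beta=0$&any $\mu$, $T$&not unique for some $z$\\
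\hline
\textbf{II}&$2,3$&$1<r<3$&any $\mu$, $T$&not unique for some $z$\\
\hline
\textbf{III}&$2,3$&$r\geq3$&$\mu\leq\mu_0(\alpha,\beta,r,T,R)$&not unique for some $z$\\
\hline
\textbf{IV}&$2$&$r>3$, or $r=3$, $4\beta\mu>1$&$T\leq T_0(\mu,\alpha,\beta,r,R)$&unique for all $z\in H^1$\\
\hline
\end{tabular}
\medskip
\caption{The four cases. Throughout, $\alpha\geq0$ and $R>0$ are arbitrary. In Cases II--IV, $\beta>0$.}\label{Table1}
\end{table}

\subsection{Mathematical challenges, approaches and main contributions}
Our first result is that in Cases I--III of Table \ref{Table1} an explicit shear flow has more than one optimal control (Theorem \ref{nonunique}). A unique optimal control would inherit the symmetries of the datum, so it suffices to improve on every symmetric control.

The instability of Kolmogorov flow, discovered by Meshalkin and Sinai \cite{MS}, lets a very small force have a large effect. The difficulty is the sign of that effect. At high wavenumber the energy balance fixes the leading part of \eqref{cost}, whatever the control does. We show that the remaining part of the second variation is governed by Arnold's energy--enstrophy form \cite{AK}, which viscosity drives to negative values along the growing perturbation.

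The Forchheimer term destroys this structure. We restore it by adding a fast uniform stream, which makes the drag almost linear. The stream must be faster than the shear, and its drag must be weaker than viscous diffusion. At fixed $\mu$, these two requirements are compatible at small scales precisely when $r<3$.

For $d=2$, and for $d=3$ with $3<r<5$, we then draw the consequences for dynamic programming (Theorem \ref{singular}). In Cases I--III, $\V$ is not differentiable and the HJB equation has no classical solution. Moreover, there are a finite-dimensional ball of smooth data and a number $\eps_0>0$ such that every continuous choice of controls on the ball loses at least $\eps_0$ somewhere.

In Case IV we prove the opposite (Theorem \ref{classical}). The cost is uniformly convex in the control on a horizon that is independent of $z$, although the coefficients of its second variation are unbounded as $z$ grows. The key estimate is the universal bound $\|Z(s)\|_{L^\infty}^{r-1}\leq(s-t)^{-2}$ for $r>3$, which has to be obtained without a maximum principle.

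\subsection{Significance and novelties of the present work}\leavevmode

\smallskip\noindent
\textbf{A sharp threshold.} For $d=2$ and $r\neq3$, the HJB equation has a classical solution on some time interval if and only if $r>3$ (Corollary \ref{threshold}). In particular, for the 2D NSE no viscosity is large enough, and no horizon short enough, to make the value function smooth. We know of no earlier proof of nonuniqueness or nondifferentiability for \eqref{cost}.

\smallskip\noindent
\textbf{Size of the effect in three dimensions.} For $d=3$ and any drag, there are shear flows of unit amplitude for which the best symmetric cost exceeds the optimal cost by a factor that tends to infinity as $\mu\to0$ (Theorem \ref{gap}). The better controls do not damp the flow: they rearrange it into thicker layers.

\smallskip\noindent
\textbf{Sritharan's uniqueness problem.} It is recorded as open in \cite[Section 5.1]{GM2}, following \cite{Sri}, whether viscosity solutions are unique for the original class of test functions. Appendix \ref{app} gives a short negative answer for the definition stated in \cite{GM2}.

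\smallskip
We do not settle the short-horizon question for $d=3$, $r\geq3$, or for $d=2$, $r=3$, $4\beta\mu\leq1$. Bounded domains are not treated.

\subsection{Organization of the article}
Sections \ref{framework} and \ref{abstract} fix the notation and collect standard facts. Section \ref{linear} contains the second-order condition and the instability estimate. Symmetry breaking is proved in Section \ref{breaking}, and its consequences for feedback in Section \ref{feedback}. Section \ref{super} deals with Case IV.

\section{Functional framework}\label{framework}

\subsection{Function spaces}
Let $\HH$ and $\VV$ be the spaces of divergence-free fields in $L^2(\TT^d)$ and $H^1(\TT^d)$. No condition is imposed on the mean. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $\PP$ for the projection onto $\HH$, and $\A=-\Delta$ for the Stokes operator. On a time interval $(t,T)$ we use
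$$\ZZ=H^1(t,T;\HH)\cap L^2(t,T;\mathrm D(\A))\subset C([t,T];\VV).$$
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Bilinear operator}
Set $b(z,\phi,\psi)=((z\cdot\nabla)\phi,\psi)=-b(z,\psi,\phi)$, $\B(z,\phi)=\PP(z\cdot\nabla)\phi$ and $\B(z)=\B(z,z)$. Then $\B'(z)\phi=\B(z,\phi)+\B(\phi,z)$ and $\B'(z)^*z=-\B(z)$. For $d=2$ one has $(\B(z),\A z)=0$. Since $H^{7/4}\subset L^\infty\cap W^{1,3}$,
\begin{equation}\label{Bbound}
\|\B'(z)\phi\|+\|\B'(z)^*\phi\|+\|\B'(\phi)^*z\|\leq C\|z\|_{H^{7/4}}\|\phi\|_{\VV}.
\end{equation}

\subsection{Nonlinear operator}
For $\xi\in\mathbb R^d$ let $F_0(\xi)=\alpha+\beta|\xi|^{r-1}$ and $F(\xi)=F_0(\xi)\xi$. The map $F$ is $C^1$, and $F'(\xi)$ is symmetric with $F'(\xi)\geq F_0(\xi)\mathrm I$. Also,
\begin{equation}\label{mono}
(F(\xi)-F(\eta))\cdot(\xi-\eta)\geq\tfrac\beta2\big(|\xi|^{r-1}+|\eta|^{r-1}\big)|\xi-\eta|^2.
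\end{equation}
Away from the origin $F$ is smooth. Unless $1<r<2$, $F'$ is locally Lipschitz on all of $\mathbb R^d$. If $r\geq3$, then $F\in C^2$ and $|F''(\xi)|\leq C|\xi|^{r-2}$.

\section{Abstract formulation and auxiliary results}\label{abstract}

The system \eqref{CBF} reads
\begin{equation}\label{state}
Z'+\mu\A Z+\B(Z)+\PP F(Z)=u,\qquad Z(t)=z.
\end{equation}
Let $\U=\{u\in L^2(t,T;\HH):\|u(s)\|\leq R\text{ a.e.}\}$. A pair $(Z,u)$ is \emph{admissible} if $u\in\U$ and
$$Z\in C_w([t,T];\HH)\cap L^2(t,T;\VV)\cap L^{r+1}((t,T)\times\TT^d)$$
is a weak solution of \eqref{state} that satisfies the energy inequality from time $t$. Admissible pairs exist, and the direct method gives an optimal one. If \eqref{state} has a bounded solution in $\ZZ$, it is the only admissible state for that control. This is Serrin's weak--strong uniqueness argument, in which the drag has a favourable sign by \eqref{mono}.

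We call
\begin{equation}\label{range}
d=2,\qquad\text{or}\qquad d=3\ \text{ and }\ 3<r<5,
\end{equation}
the \emph{regular range}. In this range \eqref{state} has, for $z\in\VV$ and $u\in L^2(t,T;\HH)$, a unique weak solution. It belongs to $\ZZ$, with a norm that is bounded on bounded sets of data; see \cite[Proposition 3.2]{GM2} and, for $\beta=0$, \cite{Tem}. Positivity of $\alpha$ plays no role on a finite interval. We may then write $J=J(z,u)$. Put
$$\LL_Z=\mu\A+\B'(Z)+\PP F'(Z),$$
and define the adjoint state by
\begin{equation}\label{adjoint}
-p'+\LL_Z^*p=\A Z,\qquad p(T)=Z(T).
\end{equation}
Because $\B'(Z)^*Z=-\B(Z)$, the function $q=Z-2\mu p$ satisfies
\begin{equation}\label{qeq}
-q'+\LL_Z^*q=\PP\big(F(Z)+F'(Z)Z\big)-u,\qquad q(T)=(1-2\mu)Z(T).
\end{equation}
Finally, let $\sigma(p)$ be the projection of $-p$ onto the closed ball of radius $R$ in $\HH$.

\begin{proposition}\label{basic}
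Assume \eqref{range}.
\begin{enumerate}
\item[(i)] The maps $(z,u)\mapsto Z,p\in\ZZ$ are continuous, and $J$ is $C^1$ on $\VV\times L^2(t,T;\HH)$, with $D_zJ=p(t)$ and $D_uJ=u+p$. If $d=2$ and $r\geq3$, then $J$ is $C^2$. Every optimal control satisfies
\begin{equation}\label{PMP}
u=\sigma(p)=-\gamma p,\qquad \gamma(s)=\min\{1,R/\|p(s)\|\}.
\end{equation}
\item[(ii)] If $z_k\to z$ in $\VV$, $u_k\in\U$ and $J(z_k,u_k)-\V(t,z_k)\to0$, then a subsequence of $(u_k)$ converges strongly in $L^2(t,T;\HH)$ to an optimal control for $z$.
\item[(iii)] If $z\in\mathrm D(\A)$, then $Z$ and $p$ are bounded in $L^\infty(t,T;H^{7/4})$, uniformly in $u\in\U$.
\end{enumerate}
In \emph{(i)} and \emph{(ii)}, the initial time $t<T$ may be treated as a further variable after $[t,T]$ is mapped affinely onto $[0,1]$.
\end{proposition}

\begin{proof}
(i) In the regular range, $\ZZ$ embeds in $L^{2r}((t,T)\times\TT^d)$ and in $L^2(t,T;H^{7/4})$. Hence $Z\mapsto\B(Z)+\PP F(Z)$ is $C^1$ from $\ZZ$ to $L^2(t,T;\HH)$, and it is $C^2$ if $d=2$ and $r\geq3$. The lower-order parts of $\LL_Z$ and $\LL_Z^*$ have small norm between these spaces on short intervals. So the linearized and adjoint problems are uniquely solvable in $\ZZ$. The implicit function theorem and an integration by parts give the derivatives, and \eqref{PMP} is the first-order condition on $\U$. After the change of time, $T-t$ is a smooth factor in the equation and in the running cost.

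(ii) Pass to weak limits $u$ and $Z$, using the Aubin--Lions lemma in the nonlinear terms. The function $\V$ is upper semicontinuous, so
$$J(z,u)\leq\liminf J(z_k,u_k)\leq\limsup J(z_k,u_k)\leq\V(t,z).$$
Thus $u$ is optimal, and each of the three weakly lower semicontinuous terms of $J$ converges. In particular the norms of $u_k$ converge, which gives strong convergence.

(iii) We know that $Z\in L^\infty(t,T;L^\ell)$, with $\ell=6$ if $d=3$ and any $\ell<\infty$ if $d=2$. We may therefore assume $\ell>\max\{d,r,d(r-1)/2\}$. Under this condition the heat kernel estimates, applied to $\nabla\cdot(Z\otimes Z)$, $F(Z)$ and $u$, lower $1/\ell$ by a fixed amount. After finitely many steps $Z$ is bounded. Then $\B(Z),\PP F(Z)\in L^\infty(t,T;\HH)$, and Duhamel's formula gives the bound in $H^{7/4}$. By \eqref{Bbound}, the same last step applies to \eqref{qeq}.
\end{proof}

The HJB equation of the problem is
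\begin{equation}\label{HJB}
W_t-\big(\mu\A z+\B(z)+F(z),D_zW\big)-\Gamma(D_zW)+\tfrac12\|\nabla z\|^2=0,\qquad W(T,z)=\tfrac12\|z\|^2,
\end{equation}
where $\Gamma(p)=\max_{\|u\|\leq R}\{-(u,p)-\frac12\|u\|^2\}$. The maximum is attained only at $\sigma(p)$.

\begin{definition}
A \emph{classical solution} of \eqref{HJB} is a function $W\in C([0,T]\times\VV)\cap C^1([0,T)\times\VV)$ such that $D_zW$ is continuous with values in $\HH$, the terminal condition holds, and the equation holds on $[0,T)\times\mathrm D(\A)$.
\end{definition}

\begin{proposition}\label{verif}
Assume \eqref{range}, and let $W$ be a classical solution. Then $W=\V$ on $[0,T]\times\mathrm D(\A)$. For such data, $u$ is optimal if and only if $u(s)=\sigma(D_zW(s,Z(s)))$ for a.e.\ $s$.
\end{proposition}

\begin{proof}
The chain rule and \eqref{HJB} give
$$J(z,u)-W(t,z)=\int_t^T\Big(\Gamma(D_zW)+(u,D_zW)+\tfrac12\|u\|^2\Big)\dd s\geq0,$$
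with equality exactly when the feedback relation holds. It remains to find one control that satisfies it. By Proposition \ref{basic}(iii) and compactness, $u\mapsto Z$ is continuous from $\U$, with its weak topology, to $C([t,T];\VV)$. The Schauder--Tychonoff theorem now gives a fixed point of $u\mapsto\sigma(D_zW(\cdot,Z(\cdot)))$.
\end{proof}

\section{The linearized system and the second variation}\label{linear}

In this section $d=2$ and the initial time is $0$.

\subsection{A second-order necessary condition}

\begin{proposition}\label{second}
Let $(Z,u)$ be optimal for $z\in\mathrm D(\A)$. Let $\Phi\in\ZZ$ be bounded, with $\Phi(0)=0$ and $\Phi=0$ on $[t_1,T]$. Suppose that $F$ is $C^2$ near $Z([0,t_1]\times\TT^2)$, that $v=\Phi'+\LL_Z\Phi\in L^\infty(0,T;\HH)$, and that $(u,v)=(\nabla Z,\nabla\Phi)=0$ at almost every time. Then
\begin{equation}\label{S}
\mathcal S:=\int_0^{t_1}\Big(\gamma^{-1}\|v\|^2+\|\nabla\Phi\|^2-2b(\Phi,\Phi,p)-\big(F''(Z)(\Phi,\Phi),p\big)\Big)\dd s\geq0.
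\end{equation}
\end{proposition}

\begin{proof}
The state $Z+\delta\Phi$ is produced by a force
$$\tilde u_\delta=u+\delta v+\delta^2w+o(\delta^2),\qquad w=\B(\Phi)+\tfrac12\PP F''(Z)(\Phi,\Phi),$$
the expansion being in $L^2(0,T;\HH)$. By the orthogonality assumptions,
$$J(z,\tilde u_\delta)=J(z,u)+\frac{\delta^2}2\int_0^{t_1}\big(\|\nabla\Phi\|^2+\|v\|^2+2(u,w)\big)\dd s+o(\delta^2).$$
The control $u_\delta=\sigma(-u-\delta v)$ belongs to $\U$. Since $(u,v)=0$, dominated convergence gives
$$u_\delta=u+\delta v-\delta^2\zeta u+o(\delta^2),\qquad \zeta=\frac{\|v\|^2}{2R^2}\mathbf 1_{\{\|u\|=R\}}.$$
As $J$ is $C^1$,
$$J(z,u_\delta)=J(z,\tilde u_\delta)-\delta^2\int_0^{t_1}(u+p,w+\zeta u)\dd s+o(\delta^2).$$
By \eqref{PMP}, $-2\zeta(u+p,u)=(\gamma^{-1}-1)\|v\|^2$. Therefore $0\leq J(z,u_\delta)-J(z,u)=\frac12\delta^2\mathcal S+o(\delta^2)$.
\end{proof}

\subsection{The linearized system near a decaying Kolmogorov flow}
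Here the space variables are $(x,y)$, and integrals in space are mean values. Let $\KK$ be the space of square-integrable, divergence-free fields of the form $\operatorname{Re}(e^{ix/2}\hat\phi(y))$, with $\hat\phi$ of period $2\pi$. The eigenvalues of $\A$ on $\KK$ are $\lambda_j=\frac14+j^2$, $j\in\mathbb Z$. Hence, on $\KK$,
\begin{equation}\label{Kest}
\|\phi\|\leq2\|\nabla\phi\|,\qquad\|\nabla\phi\|\leq5\|(\A-\mathrm I)\phi\|,\qquad\|\phi\|_{L^\infty}\leq C\|\nabla\phi\|.
\end{equation}
The last inequality is the Sobolev inequality in the variable $y$. Set
$$\Q(\phi)=\|\nabla\phi\|^2-\|\phi\|^2,\qquad K(s)=\Lambda e^{-s}\sin y\,e_1,\qquad S=4\Lambda.$$

\begin{proposition}\label{instability}
Let $\mathcal R(s):\KK\cap H^1\to\KK$, $s\in[0,S]$, be a measurable family of linear maps with $\|\mathcal R(s)\phi\|\leq\frac1{10}\|\nabla\phi\|$. If $\Lambda$ is larger than an absolute constant, there are $\Phi\in\ZZ$ and $h\in L^\infty(0,S;\KK)$ such that $\Phi$ has values in $\KK$, $\Phi(0)=\Phi(S)=0$,
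$$\Phi'+\A\Phi+\B'(K)\Phi=\mathcal R\Phi+h,\qquad \Q(\Phi(s))\leq0\ \text{ for all }s,$$
and, with absolute constants,
\begin{equation}\label{gain}
\int_0^S\Q(\Phi)\dd s\leq-c\int_0^S\|\Phi\|^2\dd s,\quad
\int_0^S\|\Phi\|^2\dd s\geq e^{c\Lambda},\quad
\int_0^S\big(\|h\|^2+\|h\|\|\Phi\|\big)\dd s\leq C\Lambda.
\end{equation}
\end{proposition}

\begin{proof}
We first solve the equation with $h=0$ and call the solution $\phi$. Write its vorticity as $\omega=\operatorname{Re}\sum_j\omega_je^{i(x/2+jy)}$, and put
$$a=\Lambda e^{-s},\qquad d_j=1-\lambda_j^{-1},\qquad f_j=d_j\omega_j.$$
Then $d_0=-3$, $d_{\pm1}=\frac15$, and $\frac15\leq d_j<1$ for $j\neq0$. The curl of $\B'(K)\phi$ is $a\sin y\,\partial_x(\omega+\Delta^{-1}\omega)$. Thus, apart from the contribution of $\mathcal R$,
\begin{equation}\label{modes}
f_j'=-\lambda_jf_j+\frac{ad_j}4(f_{j+1}-f_{j-1}).
\end{equation}
Moreover $\Q(\phi)=\frac12\sum_j|f_j|^2/d_j$. We start from $f_0=1$, $f_{-1}=\frac15$ and $f_j=0$ otherwise, so that $\Q(\phi(0))<0$.

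\smallskip\noindent
\textbf{Step I: The form $\Q$ stays negative.} Since $\operatorname{Re}\sum_j\bar f_j(f_{j+1}-f_{j-1})=0$, the convective term does not change $\Q$. By \eqref{Kest},
\begin{equation}\label{Qineq}
\tfrac12\Q(\phi)'+\Q(\phi)=-\|(\A-\mathrm I)\phi\|^2+(\mathcal R\phi,(\A-\mathrm I)\phi)\leq-\tfrac12\|(\A-\mathrm I)\phi\|^2\leq-\tfrac1{200}\|\phi\|^2.
\end{equation}
Hence $\Q(\phi)<0$ on $[0,S]$, that is, $\sum_{j\neq0}|f_j|^2/d_j<|f_0|^2/3$. With $g=f_{-1}-f_1$, it follows that each of $|g|$, $|f_2+f_{-2}|$ and $\|\nabla\phi\|$ is at most $|f_0|$.

\smallskip\noindent
\textbf{Step II: Growth.} By \eqref{modes} and Step I,
$$f_0'=\tfrac{3a}4g+O(|f_0|),\qquad g'=\tfrac a{20}(2f_0-f_2-f_{-2})+O(|f_0|).$$
The function $E=\operatorname{Re}(f_0\bar g)$ satisfies $E(0)=\frac15$ and $|E|\leq|f_0|^2$. For $s\in[0,1]$ and large $\Lambda$,
$$E'\geq\Big(\frac a{20}-C\Big)|f_0|^2\geq\frac\Lambda{60}|f_0|^2\geq\frac\Lambda{60}E.$$
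Consequently $\|\phi(s)\|^2\geq c|f_0(s)|^2\geq ce^{\Lambda/120}$ on $[\frac12,1]$.

\smallskip\noindent
\textbf{Step III: Decay and truncation.} The energy identity and \eqref{Kest} give $\frac12(\|\phi\|^2)'\leq(\frac a2-\frac15)\|\phi\|^2$. Therefore
$$\|\phi(s)\|\leq C\exp\big(\tfrac\Lambda2\min\{s,1\}-\tfrac s5\big).$$
So $|\Q(\phi)|\leq\|\phi\|^2\leq C$ on $[0,1/\Lambda]\cup[S-1,S]$. Let $\chi$ vanish at $0$ and $S$, be affine on these two intervals, and equal $1$ between them. Put $\Phi=\chi\phi$ and $h=\chi'\phi$. The last two bounds in \eqref{gain} follow at once. Integrating \eqref{Qineq} gives $\int_0^S\Q(\Phi)\leq C-\frac1{200}\int_0^S\|\Phi\|^2$, and the constant is absorbed for large $\Lambda$.
\end{proof}

\section{Symmetry breaking in the optimal control problem}\label{breaking}

For $N\in4\pi\mathbb N$, let $\G$ be the compact group of isometries of $\TT^d$ generated by the translations in $x_1$ and the glide reflection $(x_1,x_2)\mapsto(-x_1,x_2+\pi/N)$. If $d=3$, we add the translations and the reflection in $x_3$. The group acts on vector fields by push-forward, and it preserves \eqref{state}, $\U$ and $J$. The invariant elements of $\HH$ are
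\begin{equation}\label{invariant}
U(x_2)e_1+Me_2,\qquad M\in\mathbb R,\quad U(x_2+\pi/N)=-U(x_2).
\end{equation}
In particular, $U$ has period $2\pi/N$ and mean zero.

\subsection{Nonuniqueness of optimal controls}
Consider the invariant datum
\begin{equation}\label{datum}
z_N=\mu N(\log N)^2\sin(Nx_2)\,e_1+
\begin{cases}0,&\beta=0,\\(\mu^2N^3/\beta)^{1/r}e_2,&\beta>0.\end{cases}
\end{equation}

\begin{theorem}\label{nonunique}
Let $d\in\{2,3\}$, $\alpha\geq0$ and $T,R>0$. In Cases I and II of Table \ref{Table1}, let $\mu>0$ be arbitrary and $N$ sufficiently large. In Case III, let $\mu$ be sufficiently small and $1\leq\mu N\leq2$. Then no optimal control for $(0,z_N)$ is $\G$-invariant. Hence there are at least two optimal controls. If $d=2$ and $\beta=0$, the $x_1$-translates of any optimal control form a circle of optimal controls.
\end{theorem}

\begin{proof}
It is enough to treat $d=2$. Indeed, if $d=3$, an invariant control is planar, and so is its state, by weak--strong uniqueness. Planar pairs are admissible in three dimensions with the same cost. An invariant optimal control would therefore be optimal in two dimensions as well.

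Suppose that $u$ is optimal and $\G$-invariant. In Case I we only suppose that it is independent of $x_1$, which will also give the last assertion. The functions $Z$ and $p$ have the same invariance as $u$. We shall contradict \eqref{S}.

\smallskip\noindent
\textbf{Step I: Removal of the convective terms.} Write $Z=U(t,x_2)e_1+M(t)e_2$ and $p=p_1(t,x_2)e_1+p_2(t)e_2$. Then
$$\B(Z)=M\partial_2Z,\qquad\B'(Z)^*p=-M\partial_2p+(\partial_2Z,p)e_2.$$
Differentiating \eqref{state} and using \eqref{PMP}, we find $(\partial_2Z)'+\LL_Z\partial_2Z=-\gamma\partial_2p$. Hence
$$(\partial_2Z,p)'=-\gamma(\partial_2p,p)-(\A Z,\partial_2Z)=0.$$
Since $p(T)=Z(T)$, we get $(\partial_2Z,p)\equiv0$. Both convective terms therefore disappear in the frame that moves with velocity $M(t)e_2$. This change of frame does not affect $\mathcal S$.

\smallskip\noindent
\textbf{Step II: Rescaling.} Use the variables
$$s=\mu N^2t,\qquad x=Nx_1,\qquad y=N\Big(x_2-\int_0^tM\Big).$$
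Measure $Z$ and $\Phi$ in units of $\mu N$, $u$ and $v$ in units of $\mu^2N^3$, and $p$ in units of $N$. We keep the same letters, and norms in space are mean values. The parameters become
$$\hat\alpha=\frac\alpha{\mu N^2},\qquad\hat\beta=\beta\mu^{r-2}N^{r-3},\qquad\hat R=\frac R{\mu^2N^3},\qquad\hat T=\mu N^2T.$$
From now on $F$ and $F_0$ are formed with $\hat\alpha$ and $\hat\beta$. The optimality system is
\begin{equation}\label{scaled}
\begin{gathered}
Z'+\A Z+\PP F(Z)=u=-\gamma p,\qquad-p'+\A p+\PP F'(Z)p=\A Z,\\
p(\hat T)=\mu Z(\hat T),\qquad\gamma=\min\{(\mu N)^{-2},\hat R/\|p\|\}.
\end{gathered}
\end{equation}
We have $U(0)=\Lambda\sin y$ with $\Lambda=(\log N)^2$. Inequality \eqref{S} keeps its form, now with
$$v=\Phi'+\A\Phi+\B'(Ue_1)\Phi+\PP F'(Z)\Phi.$$
Elements of $\KK$ are periodic on the rescaled torus because $N\in4\pi\mathbb N$. They are orthogonal to all fields that do not depend on $x$, so the orthogonality conditions of Proposition \ref{second} hold whenever $\Phi$ and $v$ have values in $\KK$. Multiplying the definition of $v$ by $\Phi$ gives
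\begin{equation}\label{production}
b(\Phi,\Phi,Ue_1)=\tfrac12(\|\Phi\|^2)'+\|\nabla\Phi\|^2+(F'(Z)\Phi,\Phi)-(v,\Phi).
\end{equation}

We write $\oo$ for any quantity that is $O(N^{-\delta})$ for some $\delta>0$. Thus $\Lambda^k\oo=\oo$, while $e^{c\Lambda}$ exceeds every power of $N$. In Case III all constants are independent of $\mu$. In every case $\hat T\geq cN>2S$.

\smallskip\noindent
\textbf{Step III: Case I.} For the given function $\gamma>0$, the system \eqref{scaled} is linear. The components $Z^\perp,p^\perp$ orthogonal to $\sin y\,e_1$ solve it with $Z^\perp(0)=0$. Integrating $(Z^\perp,p^\perp)'$ gives
$$\mu\|Z^\perp(\hat T)\|^2+\int_0^{\hat T}\big(\gamma\|p^\perp\|^2+\|\nabla Z^\perp\|^2\big)\dd s=0.$$
So $p^\perp=0$, and then $Z^\perp=0$. Let $P$ solve
\begin{equation}\label{Riccati}
P'=2(1+\hat\alpha)P+\gamma P^2-1,\qquad P(\hat T)=\mu.
\end{equation}
For large $N$ the right-hand side is negative on $[0,\frac14]$ and positive on $[\frac12,\infty)$. Hence $\min\{\mu,\frac14\}\leq P\leq\max\{\mu,\frac12\}$ on $[0,\hat T]$. The difference $p-PZ$ solves a homogeneous linear equation and vanishes at $\hat T$. Thus
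$$p=PZ,\qquad Z(s)=K(s)\exp\Big(-\int_0^s(\hat\alpha+\gamma P)\Big).$$
In particular $\|p\|\leq C\Lambda$ and $\gamma\geq N^{-4}$. The function $\theta=1-2P$ satisfies
$$\theta(s)=(1-2\mu)e^{-2(\hat T-s)}+\int_s^{\hat T}e^{-2(\tau-s)}\big(4\hat\alpha P+2\gamma P^2\big)\dd\tau\geq cN^{-4}\quad\text{on }[0,S].$$

Apply Proposition \ref{instability} with $\mathcal R=-\B'(Z-K)-(\hat\alpha+\gamma P)\mathrm I$, whose norm is $\oo$. Then $v=h-\gamma P\Phi$. Insert \eqref{production} in \eqref{S} and integrate by parts in time. By \eqref{Riccati}, $P'-2\hat\alpha P-\gamma P^2=-\theta$, and we obtain
$$\mathcal S=\int_0^S\big(\gamma^{-1}\|v+\gamma P\Phi\|^2+\theta\,\Q(\Phi)\big)\dd s\leq CN^4\Lambda-cN^{-4}e^{c\Lambda}<0.$$
This contradicts \eqref{S}.

\smallskip\noindent
\textbf{Step IV: The state and the adjoint state in Cases II and III.} Put $\eps=\hat\beta^{1/r}$. Then $M(0)=1/\eps$ and $\hat\beta M(0)^{r-1}=\eps$. In Case II, $\eps$ is of order $N^{-(3-r)/r}$, where $0<(3-r)/r<2$, and $\hat\alpha+\hat R=O(N^{-2})$. In Case III, $\eps$ is of order $N^{-1/r}$ and $\hat\alpha+\hat R=O(N^{-1})$. In both cases,
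\begin{equation}\label{scales}
\eps=\oo,\qquad\eps\geq N^{-2},\qquad\hat\alpha+\hat R=\eps\oo,\qquad\hat R^2\hat T\leq C.
\end{equation}
With a bar denoting the mean, the state equation is
\begin{equation}\label{UM}
U_s-U_{yy}+F_0(Z)U=u_1,\qquad M'+\overline{F_0(Z)}M=u_2.
\end{equation}

We first bound $p$. By \eqref{invariant}, $\|U\|\leq\|U_y\|$, so $\int_0^{\hat T}\|U_y\|^2\leq\Lambda^2+\hat R^2\hat T$. In the original variables $\frac{\mathrm d}{\mathrm dt}\|Z\|\leq R-\beta\|Z\|^r$, which bounds $\|Z(T)\|$ independently of $z_N$ and $\mu$. Hence $\|p(\hat T)\|\leq C$. The energy estimate for $p$ in \eqref{scaled} now gives
\begin{equation}\label{pbound}
\|p\|\leq C\Lambda\quad\text{and}\quad\gamma\geq N^{-4}\qquad\text{on }[0,\hat T].
\end{equation}

Next we work on $[0,2S]$. Since $|U|_s-|U|_{yy}\leq|u_1|$, we have $|U|\leq\Lambda+C\hat R(1+s)\leq2\Lambda$. Also $|M|\leq2/\eps$. So $F_0(Z)\leq C\eps$, $|M'|\leq C$, and $|Z-\eps^{-1}e_2|\leq C\Lambda$. Consequently, uniformly in $(s,y)$,
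\begin{equation}\label{drag}
F_0(Z)=\eps(1+\oo),\qquad F'(Z)=\eps\big(\operatorname{diag}(1,r)+\oo\big),\qquad|F''(Z)|\leq C\eps^2.
\end{equation}
The function $Y=U-\Lambda e^{-s}\sin y$ solves the heat equation with zero datum and a source of size $\oo$ in $L^2$. In one dimension the heat semigroup maps $L^2$ to $W^{1,\infty}$ with norm at most $C(1+s^{-3/4})$. Thus
\begin{equation}\label{Ysmall}
\|Y\|_{W^{1,\infty}}=\oo.
\end{equation}

Now let $P=1/(2+2\eps)$, so that $1-2P=2P\eps$, and put $\rho=p_1-PU$. Denote the entries of $F'(Z)$ by $F'_{ij}$. From \eqref{scaled} and \eqref{UM},
$$-\rho_s-\rho_{yy}+F'_{11}\rho=-2P\eps(Y_{yy}+Y)-P\big(F_0(Z)+F'_{11}-2\eps\big)U+Pu_1-F'_{12}p_2.$$
By \eqref{scales} and \eqref{pbound}--\eqref{Ysmall}, the right-hand side is $\eps\oo$ in $H^{-1}$. The function $\rho$ has period $2\pi$ and mean zero, and $F'_{11}\geq0$. Hence $-(\|\rho\|^2)'+\|\rho\|^2\leq\eps^2\oo$ on $[0,2S]$. As $\|\rho(2S)\|\leq C\Lambda$, we conclude that
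\begin{equation}\label{rho}
\|\rho\|\leq C\Lambda e^{-S/2}+\eps\oo=\eps\oo\qquad\text{on }[0,S].
\end{equation}

\smallskip\noindent
\textbf{Step V: Conclusion in Cases II and III.} The operator $\mathcal R=-\B'(Ye_1)-\PP F'(Z)$ maps $\KK\cap H^1$ into $\KK$. Its norm is $\oo$, by \eqref{drag} and \eqref{Ysmall}. Take $\Phi$ from Proposition \ref{instability}, so that $v=h$. Proposition \ref{second} applies, because $Z$ does not vanish on $[0,S]$.

We have $p=PUe_1+\rho e_1+p_2e_2$ and $b(\Phi,\Phi,e_2)=0$. By \eqref{production},
\begin{align*}
\mathcal S={}&2P\int_0^S\big(\eps\|\nabla\Phi\|^2-(F'(Z)\Phi,\Phi)\big)\dd s+\int_0^S\big(\gamma^{-1}\|h\|^2+2P(h,\Phi)\big)\dd s\\
&-\int_0^S\big(2b(\Phi,\Phi,\rho e_1)+(F''(Z)(\Phi,\Phi),p)\big)\dd s.
\end{align*}
By \eqref{drag}, the first integrand is at most $\eps\Q(\Phi)+\eps\oo\|\Phi\|^2$. Since $\Q(\Phi)\leq0$, \eqref{Kest} gives $\|\Phi\|_{L^\infty}+\|\nabla\Phi\|\leq C\|\Phi\|$. By \eqref{pbound}, \eqref{drag} and \eqref{rho}, the last integrand is then $\eps\oo\|\Phi\|^2$. Using \eqref{gain}, we arrive at
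$$\mathcal S\leq-\eps(c-\oo)\int_0^S\|\Phi\|^2\dd s+CN^4\Lambda\leq-cN^{-2}e^{c\Lambda}+CN^4\Lambda<0$$
for large $N$. This again contradicts \eqref{S}.
\end{proof}

\begin{remark}
For $\beta=0$ the datum and the competing controls have mean zero. The theorem therefore holds also in the usual mean-zero setting for the NSE, with the same proof.
\end{remark}

\subsection{The price of symmetry in three dimensions}
Theorem \ref{nonunique} does not say how much is gained by breaking the symmetry. In three dimensions the gain can be almost the whole cost. We use flows in which one velocity component is transported by the other two. Such flows serve in \cite{BD} to produce dissipation by mixing. Here they avoid dissipation by unmixing.

\begin{theorem}\label{gap}
Let $d=3$, and fix $\alpha,\beta,r,T,R$. For small $\mu$, let $N=2\pi n$, where $n$ is the power of two with $1\leq\mu N^2<4$, and let $z=\sin(Nx_2)e_1$. Every $\G$-invariant control has cost $J\geq c/\mu$, whereas $\mu\V(0,z)\to0$ as $\mu\to0$.
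\end{theorem}

\begin{proof}
\textbf{Step I: Lower bound.} For an invariant control, $Z=Ue_1+Me_2$ solves $Z'+\mu\A Z+\PP F(Z)=u$ in the frame moving with velocity $Me_2$. By monotonicity,
$$\frac{\mathrm d}{\mathrm dt}\|Z-z\|\leq R+\|\mu\A z+F(z)\|\leq C.$$
Hence $\|\nabla Z\|\geq N\|U\|\geq N(2^{-1/2}-Ct)$, and $J\geq cN^2$.

\smallskip\noindent
\textbf{Step II: An unmixing flow.} We use a theorem of Brenier and Gangbo \cite{BG}: every measure-preserving map of the unit square is an $L^2$-limit of time-one maps of smooth, compactly supported, divergence-free, time-dependent vector fields.

Let $x'=(x_2,x_3)$ and $\vartheta(x')=\sin(2\pi x_2)$, and fix a power of two $k$. Apply the theorem to $x'\mapsto kx'\bmod1$. We obtain a smooth divergence-free field $w(\tau,x')$ on $\TT^2$ whose flow $X_\tau$ satisfies $\|\vartheta\circ X_1-\vartheta(k\,\cdot)\|\leq1/k$. After a change of time, $w$ is supported in $0<\tau<1$. The function $\Theta(\tau,\cdot)=\vartheta(kX_\tau^{-1})$ is transported by $w$, and $\|\Theta(1)-\vartheta\|\leq1/k$.

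Put $\ell=n/k$, $t_1=n^{-1/4}$ and
$$v(t,x')=\frac1{\ell t_1}w\Big(\frac t{t_1},\ell x'\Big),\qquad\Theta_n(t,x')=\Theta\Big(\frac t{t_1},\ell x'\Big).$$
Regard $v$ as a field in the plane of $e_2$ and $e_3$. Let $\theta(t,x')$ solve
\begin{equation}\label{scalar}
\theta_t+v\cdot\nabla\theta-\mu\Delta\theta+F_0(\theta e_1+v)\theta=0,\qquad\theta(0)=\sin(Nx_2).
\end{equation}
The maximum principle gives $|\theta|\leq1$. Then $Z=\theta e_1+v$ is a strong solution of \eqref{state} with control
$$u=\PP\big(v_t+(v\cdot\nabla)v-\mu\Delta v+F_0(Z)v\big).$$
We have $\|u\|\leq C_kn^{-1/2}$, so $u\in\U$ for small $\mu$.

\smallskip\noindent
\textbf{Step III: Upper bound.} Since $\mu\|\nabla\Theta_n\|^2\leq C_k$, the energy estimate for $\theta-\Theta_n$ gives
$$\|(\theta-\Theta_n)(t_1)\|^2+\mu\int_0^{t_1}\|\nabla\theta\|^2\dd t\leq C_kt_1\to0.$$
For $t\geq t_1$ we have $v=0$. Let $\tilde\theta$ solve the equation in \eqref{scalar} on $[t_1,T]$ with $\tilde\theta(t_1)=\vartheta(\ell\,\cdot)$. Monotonicity of the drag yields $\|\nabla\tilde\theta\|\leq N/k$ and
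$$2\mu\int_{t_1}^T\|\nabla(\theta-\tilde\theta)\|^2\dd t\leq\|(\theta-\tilde\theta)(t_1)\|^2\leq\big(k^{-1}+o(1)\big)^2.$$
The contributions of $\nabla v$, $u$ and $Z(T)$ to $\mu J$ tend to zero. Therefore $\limsup_{\mu\to0}\mu\V(0,z)\leq C/k^2$, with $C$ independent of $k$. Let $k\to\infty$.
\end{proof}

\begin{remark}
Let $3<r<5$, which lies in the range of \cite{GM2}. A minimizer among the invariant controls satisfies \eqref{PMP}, because the gradient $u+p$ is invariant. So a solution of the Pontryagin system can be worse than the optimum by an arbitrarily large factor. The same is true of every feedback law that commutes with $\G$ and has a unique closed-loop trajectory.
\end{remark}

\section{Feedback analysis}\label{feedback}

\begin{theorem}\label{singular}
Assume \eqref{range} and one of Cases I--III. There are $t_0\in[0,T)$ and a datum $z$ of the form \eqref{datum} with the following properties. Unless $1<r<2$, one may take $t_0=0$.
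\begin{enumerate}
\item[(i)] The function $\V(t_0,\cdot)$ is not G\^ateaux differentiable at $z$, even along trigonometric polynomials. Consequently \eqref{HJB} has no classical solution.
\item[(ii)] There are a finite-dimensional closed ball $\mathcal K$ of trigonometric polynomials, centred at $z$, and $\eps_0>0$ such that
$$\max_{\zeta\in\mathcal K}\big[J(\zeta,u_\zeta)-\V(t_0,\zeta)\big]\geq\eps_0$$
for every map $\mathcal K\ni\zeta\mapsto u_\zeta\in\U$ that is continuous into $L^2(t_0,T;\HH)$.
\end{enumerate}
\end{theorem}

Part (ii) applies to every feedback law, symmetric or not, whose closed-loop control depends continuously on the initial state.

\begin{proof}
If $1<r<2$, choose $t_0$ with $(\alpha+2\beta+R)(T-t_0)<1$. Otherwise let $t_0=0$. The problem is autonomous, so we rename the time interval $[0,T]$. Take $z=z_N$ as in Theorem \ref{nonunique}, and set
$$\Sigma=\{p(0):p\text{ is the adjoint state of an optimal control for }z\}.$$
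This set is $\G$-invariant, and it is compact in $\HH$ by Proposition \ref{basic}.

\smallskip\noindent
\textbf{Step I: A Carleman estimate.} We use the method of Lees and Protter \cite{LP}, with one weight for both directions of time. Let $f\in\ZZ$ vanish at both ends of $[t_1,t_1+\tau]$. For $k\geq1$, put $\varphi=\frac k2(t-t_1-2\tau)^2$ and $g=e^\varphi f$. An integration by parts gives, for either sign,
$$I:=\int\|e^\varphi(f'\pm\mu\A f)\|^2\dd t=\int\Big(\|g'\|^2+\|(\pm\mu\A-\varphi')g\|^2+k\|g\|^2\Big)\dd t.$$
Since $\mu\|\nabla g\|^2\leq\|(\pm\mu\A-\varphi')g\|\|g\|+2k\tau\|g\|^2$, we obtain
\begin{equation}\label{Carleman}
\int e^{2\varphi}\|f\|_{\VV}^2\dd t\leq C(k^{-1/2}+\tau)I.
\end{equation}

\smallskip\noindent
\textbf{Step II: No point of $\Sigma$ is fixed by $\G$.} Suppose that $p(0)$ is invariant for some optimal control. Let $t_1\in[0,T]$ be the largest time such that $Z$ and $p$ are invariant on $[0,t_1]$. By \eqref{PMP} and Theorem \ref{nonunique}, $t_1<T$.

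We claim that, for times near $t_1$, $Z$ and its images under $\G$ take values in a bounded convex set on which $F'$ is Lipschitz. By Proposition \ref{basic}(iii), $Z$ is continuous on $[0,T]\times\TT^d$, so only the case $1<r<2$ needs proof. In that case write $Z=Ue_1+Me_2$ on $[0,t_1]$, in the original variables. From $\frac{\mathrm d}{\mathrm dt}\|U\|\leq R-\mu N^2\|U\|$ we get $\int_0^{t_1}\|U\|\dd t\to0$ as $N\to\infty$. Whenever $0\leq M\leq1$, the inequality $|Z|^{r-1}\leq1+|Z|$ gives
$$M'\geq-(\alpha+2\beta+R)-\beta\|U\|.$$
For large $N$ we have $M(0)>1$, and the choice of $t_0$ implies $M(t_1)>0$. The group does not change the sign of the second component. So all the values in question lie in $\{\xi_2\geq M(t_1)/2\}$, which proves the claim.

Let $(\tilde Z,\tilde q)$ be the image of $(Z,q)$ under an element of $\G$, and put $f_1=Z-\tilde Z$, $f_2=q-\tilde q$. Both vanish at $t_1$. By \eqref{state}, \eqref{qeq}, \eqref{Bbound}, Proposition \ref{basic}(iii) and the Lipschitz continuity of $\sigma$,
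$$\|f_1'+\mu\A f_1\|+\|f_2'-\mu\A f_2\|\leq C\big(\|f_1\|_{\VV}+\|f_2\|_{\VV}\big)$$
near $t_1$, with $C$ independent of the group element. Apply \eqref{Carleman} to $\chi f_1$ and $\chi f_2$, where $\chi=1$ on $[t_1,t_1+\tau/2]$ and $\chi(t_1+\tau)=0$. For small $\tau$ and large $k$, all terms except those containing $\chi'$ are absorbed on the left. As $\varphi$ is decreasing,
$$e^{2\varphi(t_1+\tau/4)}\int_{t_1}^{t_1+\tau/4}\big(\|f_1\|^2+\|f_2\|^2\big)\dd t\leq Ce^{2\varphi(t_1+\tau/2)}.$$
Letting $k\to\infty$ shows that $f_1=f_2=0$ up to time $t_1+\tau/4$. This contradicts the definition of $t_1$.

\smallskip\noindent
\textbf{Step III: Proof of (i).} For each optimal $u$, the function $J(\cdot,u)-\V(0,\cdot)$ has a minimum at $z$. If $\V(0,\cdot)$ were differentiable at $z$ along trigonometric polynomials, all the gradients $D_zJ(z,u)=p(0)$ would coincide. Then $\Sigma$ would be a single fixed point, contrary to Step II. The second assertion follows from Proposition \ref{verif}.

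\smallskip\noindent
\textbf{Step IV: Proof of (ii).} The compact set $\Sigma$ has positive distance from the invariant fields. Choose a finite-rank spectral projection $\Pi$ of $\A$ such that $\Pi\Sigma$ still contains no invariant field. Let $p_*$ be the centroid of the convex hull of $\Pi\Sigma$. It is fixed by $\G$, so $p_*\notin\Pi\Sigma$. Let $\mathbb E\neq\{0\}$ be the span of $\Pi\Sigma-p_*$, and let $\Pi_{\mathbb E}$ be the orthogonal projection onto it. The centroid lies in the relative interior of the convex hull. Hence, for some $\kappa>0$,
\begin{equation}\label{interior}
\min_{\eta\in\Sigma}(\eta-p_*,\xi)\leq-\kappa\|\xi\|\qquad\text{for all }\xi\in\mathbb E.
\end{equation}
Define the continuous map
$$\Xi(\xi,u)=\Pi_{\mathbb E}\big(D_zJ(z+\xi,u)-p_*\big),\qquad\xi\in\mathbb E,\ u\in\U.$$
If $u$ is optimal for $z$, then $\Xi(0,u)=\Pi p(0)-p_*\neq0$.

Let $\xi_k\to0$ in $\mathbb E$, and let $u_k$ be optimal for $z+\xi_k$. Along a subsequence, $u_k$ converges to an optimal control for $z$. So $\Xi(\xi_k,u_k)\neq0$ for large $k$. Since $J$ is $C^1$ and the optimal controls for $z$ form a compact set,
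\begin{align*}
(D_zJ(z+\xi_k,u_k),\xi_k)&=J(z+\xi_k,u_k)-J(z,u_k)+o(\|\xi_k\|)\\
&\leq\V(0,z+\xi_k)-\V(0,z)+o(\|\xi_k\|)\leq\min_{\eta\in\Sigma}(\eta,\xi_k)+o(\|\xi_k\|).
\end{align*}
Together with \eqref{interior}, this shows that there is $\delta>0$ such that, whenever $u$ is optimal for $z+\xi$,
\begin{equation}\label{inward}
\Xi(\xi,u)\neq0\ \text{ if }\|\xi\|\leq\delta,\qquad(\Xi(\xi,u),\xi)<0\ \text{ if }\|\xi\|=\delta.
\end{equation}
By Proposition \ref{basic}(ii), there is $\eps_0>0$ such that \eqref{inward} remains true whenever $J(z+\xi,u)<\V(0,z+\xi)+\eps_0$.

Put $\mathcal K=\{z+\xi:\xi\in\mathbb E,\ \|\xi\|\leq\delta\}$. If (ii) failed for some continuous map, then $\xi\mapsto\Xi(\xi,u_{z+\xi})$ would be a continuous vector field on a ball, without zeros and pointing inward on the boundary. Brouwer's theorem excludes this.
\end{proof}

\section{Classical solutions and verification in the supercritical case}\label{super}

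In this section $d=2$, and either $r>3$, or $r=3$ and $4\beta\mu>1$. We take $T\leq1$ and write
$$m=m(t)=t^{-1/(r-1)}\geq1,\qquad\text{so that }\ 1/t=m^{r-1}.$$
Constants depend only on $\mu,\alpha,\beta,r,R$. In particular, they do not depend on $z$, $u$ or $T$.

\subsection{Estimates independent of the initial velocity}
Let $z\in\mathrm D(\A)$ and $u\in\U$, with initial time $0$. The inequality $\frac{\mathrm d}{\mathrm dt}\|Z\|\leq R-\beta\|Z\|^r$ and the energy identity give
\begin{equation}\label{universal}
\|Z(t)\|^2+\int_t^T\big(\|\nabla Z\|^2+\|Z\|_{L^{r+1}}^{r+1}\big)\dd s\leq Cm(t)^2.
\end{equation}
From $|b(\phi,Z,\phi)|\leq\||Z|\phi\|\|\nabla\phi\|$ and Young's inequality,
\begin{equation}\label{coercive}
\langle\LL_Z\phi,\phi\rangle\geq c\big(\|\nabla\phi\|^2+\||Z|^{\frac{r-1}2}\phi\|^2\big)-C\|\phi\|^2.
\end{equation}
This is where the assumption on $r$ and $\beta\mu$ enters.

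\begin{proposition}\label{sup}
Let $r>3$. There is $T_1>0$, independent of $z\in\mathrm D(\A)$ and $u\in\U$, such that $\|Z(t)\|_{L^\infty}\leq m(t)^2$ for $0<t\leq\min\{T,T_1\}$.
\end{proposition}

\begin{proof}
\textbf{Step I: The uncontrolled flow.} Let $Z_0$ be the solution with datum $z$ and $u=0$. Testing its equation with $\A Z_0$ gives
\begin{equation}\label{testA}
(Z_0',\A Z_0)+\mu\|\A Z_0\|^2+\beta\||Z_0|^{\frac{r-1}2}\nabla Z_0\|^2\leq0.
\end{equation}
By \eqref{universal}, there is $t_1\in[t/4,t/2]$ at which $\|Z_0\|_{\VV}^2+\|Z_0\|_{L^{r+1}}^{r+1}\leq Cm^2/t$. Integrate \eqref{testA} from $t_1$ and use $|Z_0|^2\leq1+|Z_0|^{r-1}$. This gives $\int_{t_1}^t\|\B(Z_0)\|^2\leq Cm^2/t$. Testing with $Z_0'$ then gives $\int_{t_1}^t\|Z_0'\|^2\leq Cm^2/t$.

The function $Z_0'$ solves the homogeneous linearized equation. By \eqref{coercive}, $\|Z_0'(t)\|\leq C\|Z_0'(s)\|$ for $s\leq t$. Hence $\|Z_0'(t)\|\leq Cm/t=Cm^r$. Returning to \eqref{testA} and to the energy identity at time $t$, we find
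$$\|Z_0(t)\|_{H^2}+\big\||Z_0(t)|^{\frac{r+1}2}\big\|_{H^1}\leq Cm^r.$$
Therefore $\|Z_0(t)\|_{L^\ell}\leq C_\ell m^{2r/(r+1)}$ for every $\ell<\infty$.

We use the interpolation inequality
\begin{equation}\label{GN}
\|f\|_{L^\infty}\leq C\|f\|_{L^\ell}^{1-\vartheta}\|f\|_{H^{3/2}}^{\vartheta},\qquad\vartheta=\frac4{\ell+4}.
\end{equation}
Fix $\ell$ so large that $\nu:=(1-\vartheta)\frac{2r}{r+1}+2r\vartheta<2$. Then $\|Z_0(t)\|_{L^\infty}\leq Cm^2$.

\smallskip\noindent
\textbf{Step II: The effect of the control.} Let $Y=Z-Z_0$. Using \eqref{mono} and arguing as for \eqref{coercive}, we obtain
\begin{equation}\label{difference}
\|Y(t)\|^2+\int_0^t\Big(\|\nabla Y\|^2+\big\|(|Z|+|Z_0|)^{\frac{r-1}2}Y\big\|^2\Big)\dd s\leq Ct^2.
\end{equation}
Suppose that $\|Z(s)\|_{L^\infty}\leq m(s)^2$ on $(0,t]$. This holds for small $t$, since $Z$ is bounded. On $[t/2,t]$ we then have $(|Z|+|Z_0|)^{r-1}\leq Ct^{-2}$. Taking norms over $[t/2,t]\times\TT^2$, we deduce from \eqref{difference}, Step I and Ladyzhenskaya's inequality that
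\begin{gather*}
\|F(Z)-F(Z_0)\|_{L^2}\leq C,\qquad\|\B(Z,Y)\|_{L^2}\leq Cm^2t\leq C,\\
\|\B(Y,Z_0)\|_{L^2}\leq\|Y\|_{L^2_sL^4_x}\|\nabla Z_0\|_{L^\infty_sL^4_x}\leq Ct^{5/4}\cdot mt^{-3/4}\leq C.
\end{gather*}
Thus $Y'+\mu\A Y$ is bounded by $C$ in $L^2(t/2,t;\HH)$, and $\|Y(t/2)\|\leq Ct$. Hence $\|Y(t)\|_{\VV}\leq C$. The same holds at all earlier times.

It follows that $\|Z(t)\|_{L^\ell}\leq Cm^{2r/(r+1)}$, and that $\|\B(Z)\|+\|F(Z)\|\leq Cm^{2r}$ on $[t/2,t]$. Duhamel's formula gives $\|Z(t)\|_{H^{3/2}}\leq Cm^{2r}$. By \eqref{GN}, $\|Z(t)\|_{L^\infty}\leq Cm^\nu$. Choose $T_1$ so that $Cm^\nu\leq\frac12m^2$ on $(0,T_1]$. Since $\|Z(t)\|_{L^\infty}$ is continuous, the assumed bound persists up to $\min\{T,T_1\}$.
\end{proof}

\subsection{A classical verification theorem}

\begin{theorem}\label{classical}
Let $d=2$, and let $r>3$, or $r=3$ and $4\beta\mu>1$. There is $T_0=T_0(\mu,\alpha,\beta,r,R)>0$ such that the following holds for $T\leq T_0$.
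\begin{enumerate}
\item[(i)] For every $(t,z)\in[0,T)\times\VV$, the cost is uniformly convex on $\U$, and the optimal control is unique.
\item[(ii)] The value function is a classical solution of \eqref{HJB}.
\item[(iii)] For $z\in\mathrm D(\A)$, a control is optimal if and only if $u(s)=\sigma(D_z\V(s,Z(s)))$ for a.e.\ $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step I: Convexity.} We may take the initial time to be $0$, and $T\leq T_1$ if $r>3$. Let $z\in\mathrm D(\A)$, $u\in\U$ and $\|v\|_{L^2(0,T;\HH)}=1$. Let $\phi'+\LL_Z\phi=v$ with $\phi(0)=0$. Differentiating \eqref{state} twice and using \eqref{adjoint}, we get
$$D_u^2J(v,v)=1+\|\phi(T)\|^2+\int_0^T\Big(\|\nabla\phi\|^2-2b(\phi,\phi,p)-\big(F''(Z)(\phi,\phi),p\big)\Big)\dd s.$$
Fix $t\leq T$, and take norms over $[t/2,t]\times\TT^2$. Apply \eqref{coercive} forward in time to $\phi$ and backward in time to $p$. With \eqref{universal} and Ladyzhenskaya's inequality, this gives
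$$\|\phi\|_{L^4}+\|\nabla\phi\|_{L^2}\leq Ct^{1/2},\qquad\|p\|_{L^4}+\||Z|^{\frac{r-1}2}p\|_{L^2}\leq Cm.$$
Hence $\int_{t/2}^t|b(\phi,\phi,p)|\dd s\leq Ctm\leq C/m$. By Proposition \ref{sup}, which is not needed for $r=3$,
$$\int_{t/2}^t\big|(F''(Z)(\phi,\phi),p)\big|\dd s\leq C\|Z\|_{L^\infty}^{\frac{r-3}2}\||Z|^{\frac{r-1}2}p\|_{L^2}\|\phi\|_{L^4}^2\leq Cm^{r-2}t=C/m.$$
Summing over $t=2^{-j}T$, $j\geq0$, we obtain
$$D_u^2J(v,v)\geq1-CT^{1/(r-1)}\geq\tfrac12\qquad\text{for }T\leq T_0.$$
Thus $u\mapsto J(z,u)-\frac14\|u\|_{L^2(0,T;\HH)}^2$ is convex on $\U$. By continuity this extends to all $z\in\VV$, which proves (i).

\smallskip\noindent
\textbf{Step II: The HJB equation.} Map $[t,T]$ onto $[0,1]$, and write $a=(t,z)$. By uniqueness and Proposition \ref{basic}(ii), the optimal control $u_a$ depends continuously on $a$. We have
$$J(a',u_{a'})-J(a,u_{a'})\leq\V(a')-\V(a)\leq J(a',u_a)-J(a,u_a).$$
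So $\V\in C^1([0,T)\times\VV)$, and $D_z\V=p(t)$ is continuous with values in $\HH$. Continuity of $\V$ at $t=T$ follows from the bounds for strong solutions.

Let $z\in\mathrm D(\A)$, and let $u\in\U$ be continuous at $t$. By Duhamel's formula and Proposition \ref{basic}(iii), $Z$ has the right derivative $u(t)-\mu\A z-\B(z)-\PP F(z)$ in $\HH$ at time $t$. Bellman's inequality reads
$$\V(t,z)\leq\frac12\int_t^{t+h}\big(\|\nabla Z\|^2+\|u\|^2\big)\dd s+\V(t+h,Z(t+h)).$$
It holds for every constant control. It is an equality for the optimal control, which is continuous by \eqref{PMP}. Subtracting $\V(t,z)$, dividing by $h$ and letting $h\to0$ gives \eqref{HJB}. This proves (ii), and (iii) follows from Proposition \ref{verif}.
\end{proof}

Theorems \ref{nonunique}, \ref{singular} and \ref{classical} together give the threshold announced in the introduction.

\begin{corollary}\label{threshold}
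Let $d=2$, $\mu,R>0$, $\alpha,\beta\geq0$ and $r\neq3$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $T>0$, every smooth initial velocity has exactly one optimal control on $[0,T]$.
\item[(b)] For some $T>0$, the HJB equation \eqref{HJB} has a classical solution.
\item[(c)] $\beta>0$ and $r>3$.
\end{enumerate}
\end{corollary}

\appendix
\section{A remark on the original class of test functions}\label{app}

Theorem \ref{singular} shows that a nonsmooth notion of solution is needed. We check here that the one adopted from \cite{Sri} in \cite[Definitions 5.3 and 5.4]{GM2} does not determine the value function. In that definition a test function $\psi$ is locally Lipschitz on $[0,T]\times\HH$, and its derivative is locally Lipschitz from $[0,T]\times\VV$ to $\mathbb R\times\VV$. The viscosity inequalities are imposed only at those local extrema of $W-\psi$ that lie in $(0,T)\times\mathrm D(\A)$.

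\begin{proposition}
In this sense, \eqref{HJB} has infinitely many viscosity solutions. They can be chosen Lipschitz on bounded subsets of $[0,T]\times\HH$, and Lipschitz for the norm of $\VV^*$ on bounded subsets of $\VV$.
\end{proposition}

\begin{proof}
Let $w_j=\sqrt2\sin(2^{j+1}\pi x_2)e_1$, with eigenvalue $\lambda_j=4^{j+1}\pi^2$. For $\kappa\in\mathbb R$, set
$$W_\kappa(t,z)=\frac12\|z\|^2+(T-t)\Big(\kappa+\sum_{j\geq1}(-1)^j\lambda_j^{-3/4}|(z,w_j)|\Big).$$
The sum is Lipschitz for the norm of $\VV^*$, because $\sum_j\lambda_j^{-1/2}<\infty$. So $W_\kappa$ has the stated regularity, and it takes the correct terminal value.

Let $t<T$, $z\in\mathrm D(\A)$ and $h_j=\lambda_j^{-1}w_j$. Then $h_j\to0$ in $\VV$ and $(z,w_j)=o(\lambda_j^{-1})$. Hence
$$W_\kappa(t,z+h_j)+W_\kappa(t,z-h_j)-2W_\kappa(t,z)=2(T-t)(-1)^j\lambda_j^{-7/4}(1+o(1)).$$
The same second difference of a test function is $O(\|h_j\|_{\VV}\|h_j\|_{\VV^*})=O(\lambda_j^{-2})$. The second differences of $W_\kappa-\psi$ therefore take both signs, and $(t,z)$ is not a local extremum. So each $W_\kappa$ satisfies the definition, because no inequality is ever imposed on it.
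\end{proof}

This does not affect the comparison theorems of \cite{GSS,GM1}, whose definitions require the extremal points to belong to $\mathrm D(\A)$.

\end{document}
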